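\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\tr}{tr}

\title{When Is Search Needed? Attention in Time Proportional to the Number of Outlying Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention dominates the cost of running large language models on long inputs. Guo, Song, Yang and Zhang use Grover search to approximate it in $\wt O(n^{1.5}k^{0.5}d)$ time when each of the $n$ queries has at most $k$ scores above $2\log n$ and all its other scores lie in a short window. We ask how many different keys can receive a large score on such an input. For head dimension $d=o(\log^3n/\log\log n)$ there are only $kn^{o(1)}$ of them, and a deterministic classical algorithm reproduces the quantum output in $n^{1+o(1)}k$ time. This is optimal under SETH. We then drop the assumption and give an online attention data structure in which a query costs $n^{o(1)}$ per outlying score. For $d=O(\log n)$ and inverse-polynomial error, it extends the almost-linear time algorithm of Alman and Song from rows with range $o(\log n)$ to rows that have this range after $n^{o(1)}$ arbitrary scores are deleted. The exponent $3$ is sharp: at dimension $C\log^3 n$ every key can be heavy, and the problem contains the light bulb problem. Finally, under SETH and for $k=1$, truly subquadratic classical algorithms exist in every polylogarithmic dimension and not in dimension $\log^{\omega(1)}n$.
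\end{abstract}

\section{Introduction}

Large language models (LLMs) are built from attention layers \cite{vsp17}, which compare every token with every other token. The resulting quadratic cost limits the context length. In practice few of the comparisons produce a large score \cite{cdw21,zsz23}, so one would like to find those few and treat the rest cheaply. We first fix the computational task.

\begin{definition}[Attention]
For $Q,K,V\in\R^{n\times d}$, let $A:=\exp(QK^\top)$, taken entrywise, and
\[
\Att(Q,K,V):=D(A)^{-1}AV,\qquad D(A):=\diag(A\mathbf 1_n).
\]
The rows $Q_i,K_j,V_j$ are the queries, keys and values, and $\ip{Q_i}{K_j}$ is a score.
\end{definition}

Guo, Song, Yang and Zhang \cite{gsyz23} study the following inputs. The definition collects the two hypotheses of their Theorem~1.3.

\begin{definition}[Gapped input]\label{def:gapped}
Let $\tau\ge2\log n$ and $k\in[n]$. A query $q$ is $(\tau,k,\eta)$-gapped for $K$ if
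\begin{itemize}
\item the set $S(q):=\{j:\ip q{K_j}\ge\tau\}$ of its heavy keys has size at most $k$, and
\item $\ip q{K_j}\in[-\eta,0]$ for all $j\notin S(q)$.
\end{itemize}
The pair $(Q,K)$ is gapped if every $Q_i$ is. In that case, let $B_{i,j}:=A_{i,j}$ for $j\in S(Q_i)$ and $B_{i,j}:=1$ otherwise.
\end{definition}

They run a Grover search in each row and obtain $B$ and $D(B)^{-1}BV$ in $\wt O(n^{1.5}k^{0.5}d)$ time. Their classical algorithm, for constant $d$, takes $\wt O(nk+n^{2-1/\lfloor d/2\rfloor})$ time. They also prove a classical $n^{2-o(1)}$ lower bound under the Strong Exponential Time Hypothesis (SETH), but for inputs that need not satisfy the second condition.

Definition~\ref{def:gapped} restricts each row separately, so it appears that every query may choose its own heavy keys. However, the rows all belong to one matrix of rank $d$. This raises a question.
\begin{center}
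\emph{How many different keys can be heavy, and is a search in every row necessary?}
\end{center}
The answer changes at $d\approx\log^3n$. Below this dimension the heavy keys of all gapped queries lie in one small set, which can be found before any query is seen.

\subsection{Our Results}

Throughout, logarithms are natural, inputs are fixed-point numbers with $\polylog(n)$ bits, the entries of $V$ lie in $[-1,1]$, and $1/\polylog(n)\le\eta\le\log n$. We write $\Gamma:=4\log n/\eta$. Our main condition on the dimension is
\begin{equation}\label{eq:dim}
d=o\big(\Gamma^2\log n/\log\Gamma\big).
\end{equation}
For $\eta\le1$ it holds whenever $d=o(\log^3n/\log\log n)$.

\begin{theorem}[Classical algorithm for gapped inputs]\label{thm:gapped}
Suppose that $(Q,K)$ is $(\tau,k,\eta)$-gapped and that \eqref{eq:dim} holds. There is a deterministic classical algorithm with these properties.
\begin{itemize}
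\item {\bf Part 1.} Without reading $Q$, it finds a set $U$ of $kn^{o(1)}$ keys that contains every $S(Q_i)$.
\item {\bf Part 2.} It outputs $B$ (implicitly) and $D(B)^{-1}BV$, which is entrywise within $2\eta$ of $\Att(Q,K,V)$.
\item {\bf Part 3.} It takes $n^{1+o(1)}k$ time.
\end{itemize}
\end{theorem}

This is polynomially faster than the quantum algorithm of \cite{gsyz23} for every $k\le n^{1-\Omega(1)}$.

Our main result needs no gap and no bound on $k$. Define $\out(q)$, the number of \emph{outliers} of $q$, as the least number of scores $\ip q{K_j}$ whose deletion leaves the others in an interval of length $\eta$. The interval may depend on $q$, and outliers may be of any size and on either side of it.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $\eta=o(\log n)$. On every input, attention with or without a causal mask can be approximated in time
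\[
n^{o(1)}\Big(n+\sum_{i=1}^n\out(Q_i)\Big).
\]
The error can be any $n^{-o(1)}$ under \eqref{eq:dim}, and any $1/\poly(n)$ if $d\le\Gamma^{o(1)}\log n$.
\end{theorem}

The second case includes $d=O(\log n)$. The almost-linear time regime of Alman and Song \cite{as23} is the subcase in which no row has an outlier. Theorem~\ref{thm:informal} stays almost linear with $n^{o(1)}$ outliers per row, and truly subquadratic with $n^{1-\Omega(1)}$.

A quantum computer still helps under \eqref{eq:dim}, at an earlier stage. The $\sqrt{nk}$ cost that \cite{gsyz23} pay for each row need only be paid once.

\begin{theorem}[Quantum preprocessing]\label{thm:quantum}
Suppose that \eqref{eq:dim} holds and $k\le n/2$.
\begin{itemize}
\item {\bf Part 1.} In $\sqrt{nk}\,n^{o(1)}$ time, a quantum algorithm with QRAM outputs $kn^{o(1)}$ keys that, with high probability, include $S(q)$ for all $(\tau,k,\eta)$-gapped $q$ at once.
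\item {\bf Part 2.} Any summary from which these sets $S(q)$ can be recovered takes $\Omega(\sqrt{nk})$ quantum queries to $K$ to build, and $\Omega(n)$ classical queries.
\end{itemize}
\end{theorem}

The last theorem shows the limits of these algorithms. By \emph{gapped attention} we mean computing $\Att(Q,K,V)$ to entrywise error $1/4$, with probability $2/3$, on $(2\log n,k,\eta)$-gapped inputs.

\begin{theorem}[Summary of Lemma~\ref{lem:fmm} and Section~\ref{sec:lower}]\label{thm:limits}
Fix a constant $\eta\le1/8$ and let $d\le n^{o(1)}$. The following hold for classical algorithms for gapped attention, with $k=1$ in Parts 2--4.
\begin{itemize}
\item {\bf Part 1.} Under SETH, $(nk)^{1-o(1)}$ time is needed if $d=\omega(\log n)$ and $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$.
\item {\bf Part 2.} If $d\ge C\log^3n$ for a suitable constant $C$, all $n$ keys can be heavy, and a summary of $(K,V)$ that answers gapped queries needs $\Omega(n)$ bits.
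\item {\bf Part 3.} If $d=\omega(\log^3n)$, an almost-linear time algorithm would solve the light bulb problem in almost-linear time for every fixed correlation.
\item {\bf Part 4.} Time $n^{2-\Omega(1)}$ suffices if $d=\log^{O(1)}n$. Under SETH, it does not if $d=\log^{\omega(1)}n$.
\end{itemize}
\end{theorem}

Part 4 shows that, under SETH, the quantum speedup of \cite{gsyz23} is real on their own input class when $\log^{\omega(1)}n\le d\le n^{o(1)}$.

\section{Related Work}

\paragraph{Attention computation.}
\cite{as23} achieve almost-linear time and $1/\poly(n)$ error when $d=O(\log n)$ and an entry bound makes all scores $o(\log n)$. They prove SETH-hardness at score size $\Theta(\log n)$, and \cite{hap26} extend the hardness to constant error. \cite{sm26} reach superpolynomially small error and somewhat larger dimensions, again under norm bounds. \cite{abyz25} allow large entries when $Q$ and $K$ have independent sub-Gaussian coordinates, which they split by magnitude. Theorem~\ref{thm:informal} is a worst-case statement about the scores alone, so it also covers outliers that no coordinate or norm reveals. Adding an exact sparse part to a low-rank or sampled remainder is an established design \cite{cdw21,hjk24}. We treat the remainder by uniform sampling or by the polynomial method of \cite{as23}. Our contribution is to locate the sparse part.

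\paragraph{Universal sets of keys.}
\cite{zsz23} observe empirically that a few tokens receive most of the attention. \cite{kbkw24} use leverage scores and sensitivities to find a query-independent set containing all large attention weights when $\exp$ is replaced by a function such as $|x|^p$. Their set has size $d^{p/2}/\epsilon$ for $p\ge2$ and weight threshold $\epsilon$. We keep the exponential, and we capture every heavy key even if other heavy keys in its row are far larger.

\paragraph{Coresets for directional width.}
Section~\ref{sec:layers} combines three known ideas. Peeling off disjoint coresets to tolerate outliers is due to \cite{ahy08}. The greedy selection rule and its determinant analysis are due to \cite{wy22}, who also apply peeling and get $O(kd\log n)$ points with distortion $O(\sqrt{d\log n})$. That distortion would give Theorem~\ref{thm:gapped} only for $d=O(\log n)$ at constant $\eta$. Reducing distortion by a polynomial lift is due to \cite{bar14}, and is related to Alon's rank bound for perturbed identity matrices \cite{alo09}. The existence of a small set $U$ follows from \cite{bar14} and peeling. We replace sequential peeling by a majority condition that can be tested by sampling. This makes the cost per key independent of $k$, which both Theorem~\ref{thm:informal} and Theorem~\ref{thm:quantum} require.

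\paragraph{Correlation search.}
The light bulb problem was posed in \cite{val88}. Fast matrix multiplication solves it in subquadratic time \cite{val15,kkk18}, but we know of no almost-linear algorithm for any fixed correlation below $1$. \cite{che18}, building on \cite{rub18}, determines which approximation ratios for maximum inner product are achievable in subquadratic time. Part 4 of Theorem~\ref{thm:limits} transfers that result to gapped inputs.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation and tools. Section~\ref{sec:layers} defines layerings and shows that they confine outliers. Section~\ref{sec:classical} constructs them classically, and Section~\ref{sec:attention} uses them to compute attention. Section~\ref{sec:quantum} gives the quantum construction. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminary}\label{sec:prelim}

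\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|_\infty$ for the largest absolute entry. The notation $\wt O$ hides $\polylog(n)$ factors, and $n$ is always sufficiently large. Input entries and $\eta$ are multiples of $2^{-b}$ of magnitude at most $2^b$, where $b$ is an integer with $\log_2(n+d)\le b\le\polylog(n)$. Exponentials, and arithmetic on their values, have unit cost. All other computations are exact over the rationals. SETH is assumed against bounded-error randomized algorithms.

\subsection{Grover's Search}
As in \cite{gsyz23}, quantum algorithms have QRAM: they can read the input and classical working memory in superposition.

\begin{theorem}[\cite{gro96,bbht98}]\label{thm:grover}
Given $\delta>0$ and a predicate marking elements of a finite set, a quantum algorithm using $O(\delta^{-1/2}\log n)$ evaluations returns a marked element or ``none''. If at least a $\delta$ fraction is marked, it returns ``none'' with probability at most $n^{-12}$.
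\end{theorem}

\section{Layerings and Perturbation Error}\label{sec:layers}

This section states the geometric facts behind all our algorithms. Their proofs are in Appendix~\ref{app:layers}.

\subsection{Layering Definitions}
Fix a distortion $\gamma\ge4$ and set
\begin{equation}\label{eq:s}
p:=\big\lceil\max\{11d/\gamma^2,\ 2\log_2b,\ 14\}\big\rceil,\qquad
s:=\gamma^{2p}=\exp\Big(O\big((d/\gamma^2+\log\log n)\log\gamma\big)\Big).
\end{equation}
Let $R:=\binom{d+p}p$. Let $\phi_j\in\Z^R$ list all monomials of degree at most $p$ in the integer vector $2^bK_j$.

\begin{definition}[Cover and layer]
A set $L\subseteq[n]$ covers $j$ if $\phi_j=\sum_{l\in L}c_l\phi_l$ for some $c$ with $\|c\|_2\le1$. A layer is a set built from $\emptyset$ by repeatedly adding an index that the current set does not cover.
\end{definition}

Enlarging a set preserves everything that it covers.

\begin{definition}[Layering]
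A $k$-layering of $[t]$ consists of $2k$ pairwise disjoint layers $L_1,\dots,L_{2k}\subseteq[t]$, with union $U$, such that every $j\in[t]\setminus U$ is covered by at least $k+1$ of them. Keys in $U$ are kept, and the others are dropped.
\end{definition}

\subsection{Size and Confinement}

\begin{lemma}\label{lem:size}
Every layer $L$ satisfies $|L|\le7bpR\le s$. Whether $L$ covers a given index can be decided in $\poly(s)$ time.
\end{lemma}

The hypothesis of the next lemma involves only kept keys, so a query can check it quickly.

\begin{lemma}\label{lem:confine}
Consider a $k$-layering, a vector $q\in\R^d$, and numbers $\mu\in\R$ and $r\ge0$. If at most $k$ kept keys have $|\ip q{K_j}-\mu|>r$, then every dropped key has $|\ip q{K_j}-\mu|\le\gamma r$.
\end{lemma}

\subsection{Perturbation Tools}

\begin{lemma}\label{lem:ratio}
Let $N,\wh N\in\R^d$ and $Z,\wh Z>0$ satisfy $\|N\|_\infty\le Z$ and $\|(\wh N,\wh Z)-(N,Z)\|_\infty\le\xi$. Then $\|\wh N/\wh Z-N/Z\|_\infty\le2\xi/\wh Z$. For $\xi=\epsilon Z/3$ and $\epsilon\le1$, this is at most $\epsilon$.
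\end{lemma}

\section{Classical Algorithms for Finding Heavy Keys}\label{sec:classical}

The two lemmas of this section are proved in Appendix~\ref{app:classical}.

\subsection{Online Construction of a Layering}

Algorithm~\ref{alg:insert} starts with $2k$ empty layers and receives the keys in order.

\begin{algorithm}[!ht]
\caption{Inserting a key into a $k$-layering}\label{alg:insert}
\begin{algorithmic}[1]
\Procedure{Insert}{$j$}
\State $I\gets\lceil12\log_2n\rceil$ independent uniform samples from $[2k]$
\Comment{Deterministic: $I\gets[2k]$}
\If{$L_\ell$ does not cover $j$ for some $\ell\in I$}
\State add $j$ to one such $L_\ell$
\Else
\State drop $j$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:online}
Algorithm~\ref{alg:insert} keeps at most $2ks$ keys.
\begin{itemize}
\item {\bf Part 1.} The deterministic version takes $k\poly(s)$ time per key and holds a $k$-layering of $[t]$ after each step $t\le n$.
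\item {\bf Part 2.} The randomized version takes $\poly(s)$ time per key and has the same guarantee, for all $t$ at once, with probability at least $1-n^{-11}$.
\end{itemize}
\end{lemma}

\subsection{Larger Polylogarithmic Dimensions}

Beyond \eqref{eq:dim}, the powering and grouping method of \cite{val15,che18} still gives subquadratic time.

\begin{lemma}\label{lem:fmm}
Fix $a\ge1$. If $(Q,K)$ is $(\tau,k,\eta)$-gapped with $d\le\log^an$, $\eta\le1$ and $k\le\sqrt n$, then $B$ and $D(B)^{-1}BV$ can be computed in $n^{2-1/(10a)+o(1)}$ time.
\end{lemma}

\section{Classical Attention Computation}\label{sec:attention}

We maintain a layering for every scale of $k$ and let each query find the scale that it needs. When $t$ pairs $(K_j,V_j)$ have been inserted, $\out(q)$ refers to these $t$ keys, and the exact answer to $q$ is $N/Z$, where
\[
(N,Z):=\sum_{j\le t}e^{\ip q{K_j}}(V_j,1).
\]

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
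Let $\eta=o(\log n)$. In each case below, a randomized data structure supports $n$ insertions and $n$ queries in any order, with $n^{o(1)}$ time per insertion. With probability at least $1-1/n$, all its answers have entrywise error at most $\epsilon$.
\begin{itemize}
\item {\bf Part 1.} If \eqref{eq:dim} holds and $\epsilon\in(0,1]$, a query $q$ takes $n^{o(1)}(\out(q)+\epsilon^{-2})$ time.
\item {\bf Part 2.} If $d\le\Gamma^{o(1)}\log n$ and $\epsilon=n^{-C}$ for a constant $C>0$, it takes $n^{o(1)}(\out(q)+1)$ time.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:informal} follows by inserting all pairs first or, for a causal mask, by alternating insertions and queries.

\begin{proof}
{\bf Parameters.} Note that $\Gamma\to\infty$ and $\Gamma\le\polylog(n)$. In Part 1, let $\delta:=d\log\Gamma/(\Gamma^2\log n)=o(1)$ and $\gamma:=\max\{\delta^{1/4}\Gamma,\Gamma^{1/2}\}$. Then $d\log\gamma/\gamma^2\le\delta^{1/2}\log n$. In Part 2, let $\gamma:=\Gamma^{1/2}$. Then $d\log\gamma/\gamma^2\le\Gamma^{-1+o(1)}\log n$. In both cases $4\le\gamma=o(\Gamma)$, so by \eqref{eq:s},
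\[
s=n^{o(1)},\qquad W:=\gamma\eta=o(\log n).
\]

{\bf Insertions.} For each $k\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, run a separate copy of the randomized Algorithm~\ref{alg:insert}, storing only nonempty layers. This costs $n^{o(1)}$ per insertion. By Lemma~\ref{lem:online}, all copies hold layerings at all times with probability at least $1-n^{-10}$. Assume that they do.

{\bf Choosing the scale.} Given $q$, try $k=1,2,4,\dots$ in turn. Sort the scores of the at most $2ks$ keys kept at scale $k$. Stop if some interval $[\mu-\eta/2,\mu+\eta/2]$ contains all but $k$ of them. This test succeeds once $k\ge\out(q)$, so the total time is $n^{o(1)}(\out(q)+1)$.

Let $P$ be the set of keys dropped at the final scale. Lemma~\ref{lem:confine} gives
\begin{equation}\label{eq:window}
|\ip q{K_j}-\mu|\le W/2\qquad\text{for all }j\in P.
\end{equation}
We compute the contribution of the kept keys to $(N,Z)$ exactly. By Lemma~\ref{lem:ratio}, it remains to estimate the contribution of $P$ within $\epsilon Z/3$ in each coordinate. We may assume $P\neq\emptyset$.

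{\bf Proof of Part 1.} Each scale stores its dropped pairs in an array. Draw $m$ independent uniform indices from $P$, and use $|P|$ times the sample mean of $e^{\ip q{K_j}}(V_j,1)$. Put $a:=e^{\mu-W/2}$. By \eqref{eq:window}, every weight $e^{\ip q{K_j}}$ with $j\in P$ lies in $[a,ae^W]$, and so $|P|a\le Z$. By Hoeffding's inequality, a coordinate of the sample mean is off by more than $\epsilon a/3$ with probability at most $2\exp(-m\epsilon^2e^{-2W}/18)$. Take $m:=\lceil90e^{2W}\epsilon^{-2}\log n\rceil=n^{o(1)}\epsilon^{-2}$, which makes this at most $2n^{-5}$. A union bound over $d+1$ coordinates and $n$ queries finishes this part.

{\bf Proof of Part 2.} Let $H:=(2C+4)\log n/\log\gamma$, let $g:=\lfloor H\rfloor$, and let $T_g(z):=\sum_{i\le g}z^i/i!$. Since $W=4\log n/\gamma$, we have $eW/H\le e\log\gamma/\gamma\le\gamma^{-1/2}$. For $|z|\le W/2$, Taylor's theorem gives
\[
\frac{|T_g(z)-e^z|}{e^z}\le e^W\Big(\frac{eW}{g+1}\Big)^{g+1}\le e^W\gamma^{-H/2}=n^{-C-2+o(1)}\le\frac\epsilon3 .
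\]
By \eqref{eq:window}, it therefore suffices to compute
\[
e^\mu\sum_{j\in P}T_g(\ip q{K_j}-\mu)\,(V_j,1)
=e^\mu\sum_{|\alpha|\le g}\frac{q^\alpha}{\alpha!}\,T_{g-|\alpha|}(-\mu)\sum_{j\in P}K_j^\alpha\,(V_j,1),
\]
where $\alpha$ ranges over multi-indices. The inner sums on the right do not depend on $q$ or $\mu$, so each scale can update them whenever it drops a key. Since $d/H\le\Gamma^{o(1)}$, their number is
\[
\binom{d+g}g\le\big(e(1+d/H)\big)^H=\exp\big(H\cdot o(\log\Gamma)\big)=n^{o(1)}.
\]
They have $\polylog(n)$ bits, so an update or an evaluation takes $n^{o(1)}$ time.
\end{proof}

\section{Quantum Algorithm for Selecting Keys}\label{sec:quantum}

Algorithm~\ref{alg:insert} spends most of its time on keys that it drops. Grover search can skip them.

\begin{lemma}\label{lem:quantum}
For $k\in[n]$, a quantum algorithm finds a $k$-layering of $[n]$ in $\sqrt{nk}\poly(s)$ time, with probability at least $1-2n^{-11}$.
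\end{lemma}

\begin{proof}
Start with $2k$ empty layers, and split $[n]$ into $k$ blocks of size at most $\lceil n/k\rceil$. Process the blocks in order. While processing a block $J$, call $(j,\ell)\in J\times[2k]$ marked if $j\notin U$ and $L_\ell$ does not cover $j$. With $U$ stored in a search tree, this predicate costs $\poly(s)$ time by Lemma~\ref{lem:size}. Apply Theorem~\ref{thm:grover} with $\delta=1/(2|J|)$. If it returns $(j,\ell)$, add $j$ to $L_\ell$ and search again. Otherwise move to the next block.

The sets $L_\ell$ remain disjoint layers. There are $|U|+k\le\min\{2ks+k,2n\}$ searches, each taking $\sqrt{n/k}\poly(s)$ time. This gives the time bound.

If some $j\in J\setminus U$ is covered by at most $k$ layers, then at least $k$ pairs are marked, which is a $\delta$ fraction. Hence, except with probability $2n\cdot n^{-12}$, no block contains such a $j$ when we leave it. Later additions preserve covering, so the result is a $k$-layering.
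\end{proof}

\section{Classical Fine-grained Lower Bounds}\label{sec:lower}

In this section $\tau=2\log n$, and $\eta$ is anywhere in our standing range. A lower bound for one dimension extends to larger ones by padding with zeros.

\subsection{Dependence on the Sparsity}

The Orthogonal Vectors problem (OV) asks whether $\ip{x_i}{y_j}=0$ for some pair among $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,1\}^m$. Under SETH, for every $\epsilon>0$ there is a $c$ such that OV with $m=\lceil c\log n\rceil$ has no $O(n^{2-\epsilon})$-time algorithm \cite{wil05}.

\begin{lemma}
Assume SETH. For all $\kappa,\epsilon\in(0,1)$ there is a dimension $d=O(\log n)$ for which gapped attention with $k=\lfloor n^\kappa\rfloor$ has no $O((nk)^{1-\epsilon})$-time algorithm.
\end{lemma}

\begin{proof}
Split the vectors $y_j$ of an OV instance into $O(n/k)$ groups of size at most $k-1$. Let $\lambda:=\lceil2\log n\rceil$ and $Q_i:=\lambda(-2x_i,1)$. For each group, use the keys $(y_j,2m+2)$, one reference key $(0,2m+1)$, and enough zero keys to have $n$ in total. The first value coordinate is $1$ for the reference key and $0$ for all others. Nonzero keys score at least $\lambda$ and zero keys score $0$, so the input is gapped.

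If $x_i$ is orthogonal to a vector in the group, that key outscores the reference by $\lambda$, and the first output coordinate is at most $n^{-2}$. Otherwise the reference outscores all other keys by at least $\lambda$, and this coordinate is at least $1-1/n$. Running the algorithm $O(\log n)$ times per group would thus solve OV in $\wt O(n^{2-\epsilon}+n^{2-\kappa})$ time, which is impossible for large $c$.
\end{proof}

\subsection{The Threshold in the Dimension}

Let $G:=\lceil2\Gamma\rceil+1\le3\Gamma$. The remaining reductions share one embedding.

\begin{lemma}\label{lem:embed}
Let $x_1,\dots,x_n,y_1,\dots,y_n\in\{-1,0,1\}^m$ and $\Delta\in[m]$. Suppose that each $\ip{x_i}{y_j}$ is in $[-\Delta,\Delta]$ or is at least $G\Delta$, with at most $k$ of the latter kind for each $i$. Let $\lambda$ be the power of two in $(\eta/(4\Delta),\eta/(2\Delta)]$, and set $Q_i:=\lambda(x_i,-\Delta)$ and $K_j:=(y_j,1)$.
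\begin{itemize}
\item {\bf Part 1.} $(Q,K)$ is $(\tau,k,\eta)$-gapped, with $S(Q_i)=\{j:\ip{x_i}{y_j}\ge G\Delta\}$.
\item {\bf Part 2.} If $S(Q_i)=\{j\}$ and $V$ is binary, rounding a $1/4$-approximation of row $i$ of $\Att(Q,K,V)$ gives $V_j$. If $m\ge\log_2n$, we can thus recover $j$ by letting $V_j$ encode it.
\end{itemize}
\end{lemma}

\begin{proof}
The score $\lambda(\ip{x_i}{y_j}-\Delta)$ is either in $[-2\lambda\Delta,0]\subseteq[-\eta,0]$ or at least $\lambda\Delta(G-1)\ge\eta\Gamma/2=\tau$. In Part 2, key $j$ has weight at least $n^2$ and the others have total weight at most $n$. So the row is within $1/n$ of $V_j$.
\end{proof}

The next lemma uses the usual random packing and indexing argument. It shows that the exponent $d\log\Gamma/\Gamma^2$ in \eqref{eq:s} is tight up to the factor $\log\Gamma$.

\begin{lemma}\label{lem:packing}
Let $m:=d-1\ge G$, and let $M$ be a positive integer with $M\le\min\{n/k,\exp(m/(16G^2))\}$. Some $(\tau,k,\eta)$-gapped input has $kM$ different heavy keys. If $m\ge16G^2\log n$, any summary of $(K,V)$ that answers each $(\tau,1,\eta)$-gapped query within $1/4$ with probability $2/3$ needs $\Omega(n)$ bits.
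\end{lemma}

\begin{proof}
Let $\Delta:=\lfloor m/G\rfloor\ge m/(2G)$. Independent uniform $x,x'\in\{\pm1\}^m$ have $|\ip x{x'}|>\Delta$ with probability at most $2\exp(-m/(8G^2))$. By a union bound, there are $M$ sign vectors whose pairwise inner products lie in $[-\Delta,\Delta]$. Each has squared norm $m\ge G\Delta$. Use each one once as an $x_i$ and $k$ times as a $y_j$, fill both lists with zero vectors, and apply Lemma~\ref{lem:embed}.

For the second claim, take $k=1$ and $M=n$, and put an arbitrary bit in each $V_j$. The query $Q_j$ recovers that bit. The one-way communication bound for indexing \cite{knr99} gives $\Omega(n)$ bits.
\end{proof}

\begin{definition}[Light bulb problem \cite{val88}]
The vectors $x_1,\dots,x_n,y_1,\dots,y_n\in\{\pm1\}^m$ are uniform and independent, except that in one pair $(x_i,y_j)$ the coordinates agree independently with probability $(1+\rho)/2$. The task is to find this pair.
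\end{definition}

\begin{lemma}
Fix $\rho\in(0,1)$ and let $m:=\lceil96G^2\log n/\rho^2\rceil$. A time-$T$ algorithm for gapped attention with $k=1$ and $d=m+1$ solves the light bulb problem in $T+\wt O(n)$ time, with probability $2/3-o(1)$.
\end{lemma}

\begin{proof}
Let $\Delta:=\lfloor\rho m/(2G)\rfloor\ge\rho m/(4G)$. By Hoeffding's inequality, an unplanted pair has inner product outside $[-\Delta,\Delta]$ with probability at most $2\exp(-\rho^2m/(32G^2))\le2n^{-3}$. The planted pair has inner product at least $\rho m/2\ge G\Delta$, except with probability $\exp(-\rho^2m/8)\le n^{-3}$. So Lemma~\ref{lem:embed} applies with probability $1-O(1/n)$. Decode one candidate from each row, and return the candidate pair with the largest inner product.
\end{proof}

\subsection{Quadratic Hardness on Gapped Inputs}

For $x_i,y_j\in\{0,1\}^m$, write $\OPT:=\max_{i,j\in[n]}\ip{x_i}{y_j}$.

\begin{theorem}[{\cite[Theorem 1.5]{che18}}]\label{thm:chen}
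Assume SETH. If $\omega(\log n)\le m\le n^{o(1)}$ and $2\le t=(m/\log n)^{o(1)}$, then $\OPT$ cannot be approximated within a factor $t$ in $n^{2-\Omega(1)}$ time.
\end{theorem}

Such instances may have many large and intermediate inner products. We remove them by subsampling.

\begin{lemma}\label{lem:isolate}
Let $\ell\ge1$ be an integer, $F>1$ and $\theta>0$. Suppose $\max_{j\in[n]}z_j>\theta F^\ell$. Then there are integers $0\le r<\ell$ and $1\le h\le\log_2n+2$ with the following property. If each index survives independently with probability $2^{-h}$, then with probability at least $n^{-1/\ell}/8$ exactly one survivor has $z_j>\theta F^r$, and this survivor has $z_j>\theta F^{r+1}$.
\end{lemma}

\begin{proof}
Let $n_r:=|\{j:z_j>\theta F^r\}|$. Since $n\ge n_0\ge\dots\ge n_\ell\ge1$, some $r<\ell$ has $n_{r+1}\ge n^{-1/\ell}n_r$. Choose $h$ with $2n_r\le2^h<4n_r$. The event has probability $n_{r+1}2^{-h}(1-2^{-h})^{n_r-1}\ge n_{r+1}/(8n_r)$.
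\end{proof}

\begin{lemma}
Assume SETH. If $\log^{\omega(1)}n\le d\le n^{o(1)}$, gapped attention with $k=1$ has no $O(n^{2-\epsilon})$-time algorithm for any fixed $\epsilon\in(0,1)$.
\end{lemma}

\begin{proof}
Suppose that it has one. Let $m:=d-1$, $\ell:=\lceil4/\epsilon\rceil$ and $t:=G^{\ell^2}$. Since $t=\polylog(n)$, we have $t=(m/\log n)^{o(1)}$. We will find a pair with inner product at least $\OPT/t$. If $\OPT\le t$, any pair sharing a nonzero coordinate will do, and in $O(nm)$ time we can find one or learn that $\OPT=0$. So assume $\OPT>t$, and let $u\ge0$ be the largest integer with $G^ut<\OPT$.

A trial chooses $h,h'\le\log_2n+2$ and a power $\Delta$ of $G$ in $[1,m]$ uniformly at random. It retains each $y_j$ with probability $2^{-h}$ and each $x_i$ with probability $2^{-h'}$, replacing the others by zero. It then forms the input of Lemma~\ref{lem:embed} and runs the algorithm, stopping it at its time bound. Finally it decodes a candidate from each row and evaluates its inner product.

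Apply Lemma~\ref{lem:isolate} to the column maxima $z_j:=\max_i\ip{x_i}{y_j}$, with $F=G^\ell$ and $\theta=G^u$. This gives a power $\theta_1\ge G^u$ of $G$. For the right $h$, with probability at least $n^{-1/\ell}/8$, one retained column $j$ has $z_j>\theta_1G^\ell$ and all others have maximum at most $\theta_1$.

Condition on the retained columns, and apply Lemma~\ref{lem:isolate} to the entries of column $j$, with $F=G$ and $\theta=\theta_1$. For the right $h'$ and $\Delta\ge\theta_1$, with probability at least $n^{-1/\ell}/8$, one retained entry of this column exceeds $G\Delta$ and the others are at most $\Delta$.

When both events occur, every other inner product lies in $[0,\Delta]$, so Lemma~\ref{lem:embed} applies with $k=1$. With probability $2/3$ the trial then finds a pair with inner product above $G\Delta\ge G^{u+1}\ge\OPT/t$. Each trial thus succeeds with probability $\Omega(n^{-2/\ell}/\log^3n)$. The best of $\wt O(n^{2/\ell})$ trials is found in $n^{2-\epsilon/2+o(1)}$ time, contradicting Theorem~\ref{thm:chen}.
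\end{proof}

\section{Conclusion}\label{sec:conclusion}

In dimension $o(\log^3n/\log\log n)$, gapped queries with $\eta\le1$ must share their heavy keys. This makes a search in each row unnecessary, and it leads to an attention algorithm whose cost follows the number of outlying scores. Under SETH, searching each row with Grover's algorithm gives a polynomial speedup when $\log^{\omega(1)}n\le d\le n^{o(1)}$.

Three points remain open. First, a factor $\log\Gamma$ separates \eqref{eq:dim} from Lemma~\ref{lem:packing}. For $k=1$ this is the familiar gap between Alon's rank bound \cite{alo09} and random constructions. Second, just above the threshold our space bound is unconditional, but our evidence against almost-linear time is a reduction from the light bulb problem and not from SETH. We do not determine the exponent there. Third, the $n^{o(1)}$ factors are large, and we make no claim about speed at present model sizes.

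\section*{Impact Statement}
The results are mathematical and involve no data or deployed system.

\begin{thebibliography}{KBKW24}\small
\bibitem[ABYZ25]{abyz25} M. Aliakbarpour, V. Braverman, J. Yin, H. Zhang. Support basis: Fast attention beyond bounded entries. arXiv:2510.01643.
\bibitem[AHY08]{ahy08} P. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. \emph{Discrete Comput. Geom.}, 2008.
\bibitem[Alo09]{alo09} N. Alon. Perturbed identity matrices have high rank: Proof and applications. \emph{Combin. Probab. Comput.}, 2009.
\bibitem[AS23]{as23} J. Alman, Z. Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.
\bibitem[Bar14]{bar14} A. Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{IMRN}, 2014.
\bibitem[BBHT98]{bbht98} M. Boyer, G. Brassard, P. H{\o}yer, A. Tapp. Tight bounds on quantum searching. \emph{Fortschr. Phys.}, 1998.
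\bibitem[CDW+21]{cdw21} B. Chen et al. Scatterbrain: Unifying sparse and low-rank attention. \emph{NeurIPS}, 2021.
\bibitem[Che18]{che18} L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{CCC}, 2018. arXiv:1802.02325.
\bibitem[Cop82]{cop82} D. Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.}, 1982.
\bibitem[Gro96]{gro96} L. Grover. A fast quantum mechanical algorithm for database search. \emph{STOC}, 1996.
\bibitem[GSYZ23]{gsyz23} X. Guo, Z. Song, X. Yang, R. Zhang. Beyond classical attention: Quantum attention for scalable computation. arXiv preprint, first version July 2023.
\bibitem[HAP+26]{hap26} L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
\bibitem[HJK+24]{hjk24} I. Han et al. HyperAttention: Long-context attention in near-linear time. \emph{ICLR}, 2024.
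\bibitem[KBKW24]{kbkw24} R. Kannan, C. Bhattacharyya, P. Kacham, D. Woodruff. LevAttention: Time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462.
\bibitem[KKK18]{kkk18} M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. \emph{ACM Trans. Algorithms}, 2018.
\bibitem[KNR99]{knr99} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem[NW99]{nw99} A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC}, 1999.
\bibitem[Rub18]{rub18} A. Rubinstein. Hardness of approximate nearest neighbor search. \emph{STOC}, 2018.
\bibitem[SM26]{sm26} T. Schr\"oder, L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.
\bibitem[Val88]{val88} L. Valiant. Functionality in neural nets. \emph{COLT}, 1988.
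\bibitem[Val15]{val15} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 2015.
\bibitem[VSP+17]{vsp17} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Wil05]{wil05} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 2005.
\bibitem[WY22]{wy22} D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. \emph{FOCS}, 2022.
\bibitem[ZSZ+23]{zsz23} Z. Zhang et al. H$_2$O: Heavy-hitter oracle for efficient generative inference of large language models. \emph{NeurIPS}, 2023.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendices~\ref{app:gapped} and~\ref{app:quantum} derive Theorems~\ref{thm:gapped} and~\ref{thm:quantum} from the lemmas. Appendices~\ref{app:layers} and~\ref{app:classical} prove the lemmas of Sections~\ref{sec:layers} and~\ref{sec:classical}.

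\section{Proof of Theorem~\ref{thm:gapped}}\label{app:gapped}

\begin{proof}
Take $\gamma:=\Gamma$. By \eqref{eq:dim}, \eqref{eq:s} and $\Gamma\le\polylog(n)$, we have $s=n^{o(1)}$.

{\bf Proof of Part 1.} Build a $k$-layering of $[n]$ with the deterministic Algorithm~\ref{alg:insert}, so that $|U|\le2ks$. Every gapped $q$ satisfies the hypothesis of Lemma~\ref{lem:confine} with $\mu=-\eta/2$ and $r=\eta/2$. A dropped key therefore has score at most $-\eta/2+\Gamma\eta/2<2\log n\le\tau$. Hence $S(q)\subseteq U$.

{\bf Proof of Part 2.} Scanning $U$ gives $S(Q_i)$, and with it row $i$ of $B$. Row $i$ of $D(B)^{-1}BV$ is $\wh N/\wh Z$, where
\begin{equation}\label{eq:B}
(\wh N,\wh Z)=\sum_{j\in[n]}(V_j,1)+\sum_{j\in S(Q_i)}(A_{i,j}-1)(V_j,1).
\end{equation}
Since $1-e^{-\eta}\le\eta$, we have $0\le B_{i,j}-A_{i,j}\le\eta B_{i,j}$. Lemma~\ref{lem:ratio} with $\xi=\eta\wh Z$ bounds the error by $2\eta$.

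{\bf Proof of Part 3.} The layering takes $nk\poly(s)$ time by Lemma~\ref{lem:online}. The first sum in \eqref{eq:B} is computed once. Each row then takes $\wt O(ksd)$ time.
\end{proof}

\begin{remark}
Only the kept pairs and the first sum in \eqref{eq:B} need to be stored. Under \eqref{eq:dim}, a key--value cache of $kn^{o(1)}$ bits thus answers all gapped queries within $2\eta$. Compare Lemma~\ref{lem:packing}.
\end{remark}

\section{Proof of Theorem~\ref{thm:quantum}}\label{app:quantum}

\begin{proof}
{\bf Proof of Part 1.} Apply Lemma~\ref{lem:quantum} with $\gamma=\Gamma$ and output the kept keys. The argument for Part 1 of Theorem~\ref{thm:gapped} applies to any $k$-layering.

{\bf Proof of Part 2.} Let $z\in\{0,1\}^n$ have at most $k$ ones, and put $K_j:=(z_j,0,\dots,0)$. The query $q:=(\lceil\tau\rceil,0,\dots,0)$ is gapped, and $S(q)$ is the support of $z$. The summary therefore distinguishes weight $k-1$ from weight $k$, which takes $\Omega(\sqrt{nk})$ quantum queries for $k\le n/2$ \cite{nw99}. It also distinguishes weight $0$ from weight $1$, which takes $\Omega(n)$ classical queries.
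\end{proof}

\section{Omitted Proofs in Section~\ref{sec:layers}}\label{app:layers}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The first inequality follows the argument of \cite[Theorem 1.5]{wy22}. As the layer grows, let $M:=\sum_{l\in L}\phi_l\phi_l^\top$, let $E$ be the range of $M$, and let $\pi$ be the product of its nonzero eigenvalues. Initially $\pi=1$. Consider adding an uncovered index with vector $\phi$.

If $\phi\in E$, the least value of $\|c\|_2^2$ over all representations $\phi=\sum_lc_l\phi_l$ is $\phi^\top M^+\phi$, where $M^+$ is the pseudoinverse. This value exceeds $1$. By the matrix determinant lemma on $E$, the step multiplies $\pi$ by $1+\phi^\top M^+\phi>2$.

If $\phi\notin E$, write $\phi=u+hv$, where $u\in E$, $h>0$, and $v$ is a unit vector orthogonal to $E$. On $E\oplus\R v$ the new matrix is
\[
\begin{pmatrix}M|_E+uu^\top&hu\\hu^\top&h^2\end{pmatrix}.
\]
Taking the Schur complement of $h^2$ shows that the step multiplies $\pi$ by $h^2$.

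Suppose that $L\neq\emptyset$ and that $\nu\le R$ steps are of the second kind. The product of their factors $h^2$ is the Gram determinant of $\nu$ independent integer vectors, so it is at least $1$. At the end, therefore,
\[
2^{|L|-\nu}\le\pi\le(\tr M)^\nu.
\]
The entries of each $\phi_l$ have magnitude at most $2^{2bp}$. Also $n\le2^b$ and $R\le(d+1)^p\le2^{bp}$. Thus $\tr M\le nR2^{4bp}\le2^{6bp}$, and $|L|\le\nu(1+6bp)\le7bpR$.

For the second inequality, $p\ge14$ gives $7p\le2^{p/2}$, and $p\ge2\log_2b$ gives $b\le2^{p/2}$. Since $\gamma\ge4$ and $d/p\le\gamma^2/11$,
\[
R\le\big(e+ed/p\big)^p\le\Big(\frac{e\gamma^2}{16}+\frac{e\gamma^2}{11}\Big)^p\le\Big(\frac{\gamma^2}2\Big)^p.
\]
Multiplying these bounds gives $7bpR\le\gamma^{2p}=s$.

To test covering, we find the minimum-norm solution of a linear system, or learn that there is none. The system has at most $s$ equations, at most $s$ unknowns and $O(s)$-bit integer coefficients. Exact Gaussian elimination takes $\poly(s)$ time.
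\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
A dropped key $j$ is covered by $k+1$ disjoint layers. At least one of them, say $L$, contains none of the at most $k$ exceptional kept keys. Write $\phi_j=\sum_{l\in L}c_l\phi_l$ with $\|c\|_2\le1$. The polynomial $f(x):=(\ip qx-\mu)^p$ has degree at most $p$, so there is a vector $\psi$ with $f(K_l)=\ip\psi{\phi_l}$ for all $l$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:size},
\[
|\ip q{K_j}-\mu|^p=\Big|\sum_{l\in L}c_lf(K_l)\Big|\le\sqrt{|L|}\,r^p\le(\gamma r)^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
We have $\wh N/\wh Z-N/Z=\big((\wh N-N)+(Z-\wh Z)N/Z\big)/\wh Z$. Both terms in the numerator have entries of magnitude at most $\xi$. For the last claim, use $\wh Z\ge2Z/3$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:classical}}\label{app:classical}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
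A key joins at most one set, and only a set that does not cover it. So the sets are disjoint layers. Lemma~\ref{lem:size} gives the size and time bounds, since $s\ge b\ge\log_2n$.

{\bf Proof of Part 1.} A dropped key is covered by all $2k\ge k+1$ layers when it arrives, and it stays covered by them.

{\bf Proof of Part 2.} Condition on the state when key $j$ arrives. If at most $k$ layers cover $j$, it is dropped only if every sample lands on one of them. This has probability at most $2^{-12\log_2n}=n^{-12}$. By a union bound, with probability at least $1-n^{-11}$ every dropped key is covered by $k+1$ layers on arrival, and hence at all later times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fmm}]
Let $h$ be the largest even integer at most $\log n/(10a\log\log n)$, and let $g:=\lfloor\log^hn\rfloor$. Then $d^h\le n^{0.1}$, $g\le n^{0.1}$ and $g=n^{1/(10a)-o(1)}$. Split the keys into $M:=\lceil n/g\rceil$ groups of size at most $g$. For a row $i$ and a group $J$, consider
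\[
\sum_{j\in J}\ip{Q_i}{K_j}^h=\Big\langle Q_i^{\otimes h},\sum_{j\in J}K_j^{\otimes h}\Big\rangle .
\]
This is at most $g$ if $J\cap S(Q_i)=\emptyset$, and at least $\tau^h>g$ otherwise.

All these sums are obtained from at most $g$ products of an $M\times d^h$ matrix with a $d^h\times M$ matrix, with $\polylog(n)$-bit entries. Since $d^h\le M^{0.17}$, each product takes $M^{2+o(1)}$ time \cite{cop82}, for a total of $n^{2+o(1)}/g$. In each row at most $k$ sums exceed $g$. Scanning those groups finds all the sets $S(Q_i)$ in $\wt O(nkg)\le\wt O(n^{1.6})$ time. Equation~\eqref{eq:B} then gives the output.
\end{proof}

\end{document}
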